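# Degree constrained node-connectivity: additive guarantees and their limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $k$-connected spanning subgraphs with upper bounds on the degrees. If a graph or digraph has such a subgraph, we find in polynomial time a $k$-connected spanning subgraph that exceeds each bound by at most $(k+3)2^{k+2}$. The exponential term is necessary: for every fixed $k\ge 4$, it is NP-hard to approximate the smallest possible maximum degree with additive error less than $2^{k-4}$. The algorithm comes from a rounding theorem for intersecting supermodular bi-set functions. It also gives a cost guarantee if the degree bounds may in addition be multiplied by $1/(1-\varepsilon)$.

## 1 Introduction and main result

Let $D=(V,E)$ be a digraph. A *bi-set* is a pair $X=(X_I,X_O)$ with $X_I\subseteq X_O\subseteq V$. Intersection, union and containment of bi-sets are defined componentwise. We write

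$$\Gamma(X)=X_O-X_I,\qquad \delta^{in}(X)=\{uv\in E:\ u\notin X_O,\ v\in X_I\},$$

and $\delta^{out}(v)$ for the set of edges leaving a node $v$. For $F\subseteq E$ and $x\in\mathbb{R}^E$, let $x(F)=\sum_{e\in F}x(e)$.

Two bi-sets *intersect* if $X_I\cap Y_I\neq\emptyset$. A function $p$ from the bi-sets to $\mathbb{Z}_+$ is *intersecting supermodular* if

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$$

whenever $X$ and $Y$ intersect and $p(X),p(Y)>0$. It has *width* at most $\gamma$ if $p(X)>0$ implies $|\Gamma(X)|\le\gamma$. Given such a function, a set $T\subseteq V$ and bounds $g:T\to\mathbb{Z}_+$, we consider the system

$$x(\delta^{in}(X))\ge p(X)\qquad\text{for every bi-set } X,\tag{1}$$

$$x(\delta^{out}(v))\le g(v)\qquad\text{for every } v\in T.\tag{2}$$

An edge set *covers* $p$ if its incidence vector satisfies (1). The *LP relaxation* minimizes a cost $cx$ subject to (1), (2) and $0\le x\le1$.

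The main example is node-connectivity. A digraph is *rooted $k$-connected* from $r$ if it has $k$ openly disjoint paths from $r$ to every other node. By Menger's theorem, this means that its edges cover the function

$$p_k(X)=\begin{cases}\max\{0,\,k-|\Gamma(X)|\}&\text{if } X_I\ne\emptyset \text{ and } r\notin X_O,\\ 0&\text{otherwise.}\end{cases}$$

This function is intersecting supermodular and has width at most $k-1$. Throughout, "$k$-connected" refers to node-connectivity.

Without degree bounds, a cheapest rooted $k$-connected subgraph can be found by submodular flows, as shown by Frank and Tardos [7] (see also [6]). Király and Lau [11] proved that degree bounds can be imposed on a $0$–$1$ submodular flow with additive violation 1. Their bounds, however, sit at the nodes of the digraph that carries the flow, and for connectivity problems this is an auxiliary digraph. We ask whether an additive guarantee holds for the degrees in the original graph.

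For edge-connectivity the answer is known. Spanning trees allow violation 1 [9, 15], and undirected $k$-edge-connectivity allows violation $O(k)$ [13]. For set functions, that is, for width 0, Bansal, Khandekar and Nagarajan [2] obtained violation 4 in the absence of costs.

For node-connectivity with $k\ge2$, the earlier guarantees that we know for general graphs are all multiplicative. Feder, Motwani and Zhu [5] gave a logarithmic ratio for fixed $k$, and Nutov [14] obtained degrees $O(2^k)g(v)$. Fukunaga, Nutov and Ravi [8] improved this to $2g(v)$ plus a polynomial in $k$, and Ene and Vakilian [4] obtained $O(g(v))$ independently of $k$.

We show that no multiplicative loss is needed.

**Theorem 1.1.** *Let $p$ be intersecting supermodular of width at most $\gamma$, and suppose that (1) can be separated in polynomial time. Let $c:E\to\mathbb{Z}_+$, and suppose that the LP relaxation is feasible with optimum value $\alpha$. For any rational $0\le\varepsilon\le 1/2$, we can find in polynomial time a set $F\subseteq E$ covering $p$ such that $\varepsilon\, c(F)\le\alpha$ and*

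$$|F\cap\delta^{out}(v)|\le \frac{g(v)}{1-\varepsilon}+(2\gamma+5)2^{\gamma+2}\qquad\text{for every } v\in T.$$

**Theorem 1.2.** *Suppose that a graph has a $k$-connected spanning subgraph in which every node $v$ has degree at most $g(v)$. Then we can find in polynomial time a $k$-connected spanning subgraph with degrees at most*

$$g(v)+(k+3)2^{k+2}.$$

*Given nonnegative costs and a rational $0<\varepsilon\le1/2$, we can also find one with degrees at most $g(v)/(1-\varepsilon)+(k+3)2^{k+2}$ and cost at most $(2/\varepsilon+k^2)\,\mathrm{opt}$. Here $\mathrm{opt}$ is the minimum cost subject to the original bounds. Both statements also hold for digraphs with bounds on the in-degrees and the out-degrees.*

The running time is polynomial even if $k$ is part of the input. The purely additive statements carry no cost guarantee. In Theorem 1.1 this is unavoidable, since the trade-off in $\varepsilon$ is forced by the LP already for arborescences [2].

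In view of the results for edge-connectivity, one might expect an additive term linear in $k$. In Section 2 we show that, unless P = NP, the term must be at least $2^{k-4}$ for every $k\ge 4$. Thus the best additive guarantee for $k$-connectivity is determined up to a factor $O(k)$.

*Proof of Theorem 1.1.* We use iterative relaxation [12, 15] with the rounding rules of [2]. The new part is the counting argument. The tight constraints at a basic solution are flow conservation equations in an auxiliary digraph. We show that this digraph consists of few paths, and that the width limits how often a path can meet the degree constraints.

Let $\beta=(2\gamma+5)2^{\gamma+2}$. We maintain a set $F$ of chosen edges, a set $A$ of undecided edges and a set $W$ of constrained nodes. Initially $F=\emptyset$, $A=E$ and $W=T$. While $A\ne\emptyset$, we compute an optimal basic solution $x^*\in[0,1]^A$ of the residual LP, whose constraints are

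$$x(A\cap\delta^{in}(X))\ge p(X)-|F\cap\delta^{in}(X)|\qquad\text{for every bi-set } X,$$

$$x(A\cap\delta^{out}(v))\le g(v)-(1-\varepsilon)|F\cap\delta^{out}(v)|\qquad\text{for every } v\in W.$$

We then perform the first possible step from the following list.

- If $x^*(e)=0$ for some $e\in A$, delete $e$ from $A$.
- If some $e=uv\in A$ has $x^*(e)\ge1-\varepsilon$, or has $u\notin W$ and $x^*(e)\ge\varepsilon$, move $e$ from $A$ to $F$.
- If some $v\in W$ has $|A\cap\delta^{out}(v)|\le\beta$, remove $v$ from $W$.

After each step the restriction of $x^*$ remains feasible, so $F$ covers $p$ when $A$ becomes empty. Every chosen edge has $x^*(e)\ge\varepsilon$, so the sum of $\varepsilon\,c(F)$ and the residual optimum never increases. At most $g(v)/(1-\varepsilon)$ edges leaving $v$ are chosen while $v\in W$, and at most $\beta$ afterwards. It remains to show that some step is always possible.

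Suppose that $A\neq\emptyset$ and that the first two steps are impossible. Call an edge of $A$ a *$W$-edge* if its tail is in $W$. Then $0<x^*(e)<1-\varepsilon$ for every $e\in A$, and $x^*(e)<\varepsilon$ unless $e$ is a $W$-edge. We prove that $W\ne\emptyset$ and that there are at most $\beta|W|$ $W$-edges. The third step is then possible.

Call $X$ *tight* if $p(X)>0$ and its residual constraint holds with equality. Let $\chi_X\in\mathbb{R}^A$ be the incidence vector of $A\cap\delta^{in}(X)$. Two bi-sets *overlap* if they intersect and neither contains the other. A family is *laminar* if no two of its members overlap. The first claim is the usual uncrossing argument for bi-sets [6, 8].

**Claim 1.3.** *There is a laminar family $\mathcal L$ of tight bi-sets such that the vectors $\chi_X$ $(X\in\mathcal L)$ are linearly independent and $|A|\le|\mathcal L|+|W|$.*

*Proof.* Let $X$ and $Y$ be intersecting tight bi-sets. Every edge enters at least as many of $X,Y$ as of $X\cap Y,X\cup Y$. Since $p$ is supermodular and $x^*>0$, it follows that

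$$\chi_X+\chi_Y=\chi_{X\cap Y}+\chi_{X\cup Y},$$

and that each of $X\cap Y$ and $X\cup Y$ is tight or has zero vector.

Take a maximal laminar family $\mathcal L'$ of tight bi-sets. Suppose that some tight $X$ has its vector outside the span of the vectors of $\mathcal L'$, and choose $X$ to overlap as few members of $\mathcal L'$ as possible. By maximality it overlaps some $Y\in\mathcal L'$. One of $X\cap Y$ and $X\cup Y$ has its vector outside the span, and is therefore tight. This bi-set does not overlap $Y$, and every member of $\mathcal L'$ that it overlaps also overlaps $X$. This contradicts the choice of $X$.

Now let $\mathcal L\subseteq\mathcal L'$ correspond to a basis of the span. As $x^*$ is basic and $0<x^*<1$, we get $|A|\le|\mathcal L|+|W|$. □

Add the bi-set $\top=(V,V)$ to $\mathcal L$. Containment turns $\mathcal L+\top$ into a tree with root $\top$. For $e=uv\in A$, the members $X$ with $v\in X_I$ form a chain. Let $h(e)$ be the smallest of them, and let $a(e)$ be the smallest of them with $u\in X_O$. Then $e$ enters $X\in\mathcal L$ if and only if $h(e)\subseteq X\subsetneq a(e)$.

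Let $H$ be the digraph on $\mathcal L+\top$ that has, for each $e\in A$, an edge from $a(e)$ to $h(e)$. We denote this edge by $e$ as well. Degrees in $H$ count edges of both directions, and a loop counts twice.

**Claim 1.4.** *The digraph $H$ is weakly connected, the net inflow of $x^*$ is an integer at each of its nodes, and each node has degree at least 2.*

*Proof.* No edge of $H$ leaves the subtree rooted at $X\in\mathcal L$, and the edges entering this subtree are those of $A\cap\delta^{in}(X)$. Hence the row of $X$ in the incidence matrix of $H$ is

$$\chi_X-\sum_{Y\text{ child of }X}\chi_Y .$$

By tightness, the net inflow at $X$ is an integer. The same then holds at $\top$, because the net inflows sum to zero.

The rows belonging to $\mathcal L$ are linearly independent, while the rows of any component sum to zero. So every component contains $\top$. Finally, $H$ has at least one edge, and a node of degree 1 would have fractional net inflow. □

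For a node $X$ of $H$, put

$$w(X)=|X_O\cap W|,\qquad \rho(X)=\min\{w(X),\gamma+1\}.$$

We call $\rho(X)$ the *rank* of $X$. Both functions are monotone under containment. We *mark* the following nodes of $H$:

- the root $\top$;
- every node of degree at least 3;
- every node $X$ that has a child $Y$ with $Y_I\cap W\ne\emptyset$ and $w(Y)<w(X)$.

All unmarked nodes have degree 2. Since $H$ is connected, its edges are partitioned into *threads*. A thread is a path of the underlying undirected graph whose ends are marked and whose inner nodes are unmarked. The two ends may coincide.

**Claim 1.5.** *The set $W$ is nonempty, and there are at most $(2\gamma+5)|W|$ threads.*

*Proof.* By Claims 1.3 and 1.4,

$$0\le\sum_X(\deg_H(X)-2)=2(|A|-|\mathcal L|-1)\le 2|W|-2 .$$

So $W\neq\emptyset$, and at most $2|W|-2$ nodes have degree at least 3.

Next we count the bi-sets $Y\in\mathcal L$ for which $Y_I\cap W\neq\emptyset$ and the parent of $Y$ has a larger value of $w$. The sets $Y_I\cap W$ form a laminar family of nonempty subsets of $W$, so at most $2|W|-1$ of them are distinct. The counted bi-sets with $Y_I\cap W=S$ form a chain, and $w$ strictly increases along it. Since $|S|\le w(Y)\le|S|+\gamma$, this chain has at most $\gamma+1$ members.

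Hence the number $\mu$ of marked nodes is at most $(\gamma+2)(2|W|-1)$. Every thread has one more edge than it has inner nodes. The number of threads is therefore

$$|A|-(|\mathcal L|+1-\mu)\le|W|-1+\mu\le(2\gamma+5)|W|. \qquad\square$$

**Claim 1.6.** *Every thread contains at most $2^{\gamma+2}$ $W$-edges.*

*Proof.* Let $e$ be a $W$-edge with $a(e)$ unmarked. It is not a loop, because $H$ is connected and $a(e)\neq\top$ has degree 2. Let $Y^e$ be the child of $a(e)$ that contains $h(e)$. The tail of $e$ in $D$ lies in the outer set of $a(e)$ but not in that of $Y^e$, so $w(Y^e)<w(a(e))$. As $a(e)$ is unmarked, $Y^e_I\cap W=\emptyset$, and thus $w(Y^e)\le\gamma$. We conclude that

$$\rho(h(e))\le\rho(Y^e)<\rho(a(e)).\tag{3}$$

Now traverse a thread. The net inflow at its inner nodes is integral. So for some $\theta$, all forward edges have value $\theta$ and all backward edges have value $1-\theta$.

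Suppose first that the thread has an edge that is not a $W$-edge. Its value is below $\varepsilon$. No edge has value above $1-\varepsilon$, so all edges of the thread point the same way. The rank never increases in this direction. By (3), it drops along every $W$-edge, except possibly the first edge of the thread. There are thus at most $\gamma+2$ $W$-edges.

Suppose now that all edges of the thread are $W$-edges. We show that every subpath $P$ consisting of inner nodes has a unique node of maximum rank. Let $X$ be a node of maximum rank on $P$. Let $B$ consist of $X$ and the subtrees rooted at those children of $X$ that have smaller rank than $X$. It suffices to show that $P$ stays in $B$. Consider an edge $e$ of $P$ with an end in $B$.

- If $a(e)=X$, then $h(e)\in B$ by (3).
- If $a(e)\in B-X$, then its descendant $h(e)$ is in $B$.
- The case $h(e)=X$ is impossible, by (3) and the choice of $X$.
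- If $h(e)\in B-X$ and $a(e)\notin B$, then $a(e)$ is a proper ancestor of $X$. Hence $Y^e\supseteq X$, and (3) gives $\rho(a(e))>\rho(X)$, a contradiction.

So both ends of $e$ are in $B$, as required.

Consider a sequence with entries in $\{0,\dots,s\}$ in which every interval has a unique maximum. Splitting it at its maximum shows, by induction, that its length is at most $2^{s+1}-1$. (This is the familiar bound for vertex rankings of a path.) With $s=\gamma+1$, the thread has at most $2^{\gamma+2}-1$ inner nodes, and so at most $2^{\gamma+2}$ edges. □

By Claims 1.5 and 1.6 there are at most $\beta|W|$ $W$-edges. This completes the proof of Theorem 1.1. □

To pass from rooted connectivity to $k$-connectivity, we use the reduction of Khuller and Raghavachari [10], which was applied to degree bounds in [8, 14].

*Proof of Theorem 1.2.* We first recall why, in an edge-minimal rooted $k$-connected digraph, every node $v\ne r$ has in-degree $k$. Fix $k$ openly disjoint paths from $r$ to $v$. By minimality, each edge $e$ with head $v$ enters a bi-set $X$ with $r\notin X_O$ and $|\delta^{in}(X)|+|\Gamma(X)|=k$. The $k$ paths use distinct elements of $\delta^{in}(X)\cup\Gamma(X)$, so one of them uses $e$.

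Let $G$ be the given undirected graph. For the first statement take $\varepsilon=0$. Replace each edge by two opposite edges of the same cost. Choose a set $R$ of $k$ nodes, and add an unconstrained root $r$ with an edge of cost 0 to each node of $R$. By the fan lemma, a feasible subgraph of $G$ gives a rooted $k$-connected subgraph with out-degrees at most $g$. So the LP relaxation for $p_k$ is feasible and has value at most $2\,\mathrm{opt}$. Its constraints can be separated by maximum flow computations.

Apply Theorem 1.1, make the resulting digraph edge-minimal, delete $r$ and forget the directions. We get a subgraph of $G$ with degrees at most

$$\frac{g(v)}{1-\varepsilon}+(2k+3)2^{k+1}+k .$$

If $\varepsilon>0$, its cost is at most $2\,\mathrm{opt}/\varepsilon$.

For each pair of nodes in $R$, add a cheapest system of $k$ openly disjoint paths of $G$ between them. Each system costs at most $\mathrm{opt}$. It adds at most $k$ to the degrees of its two ends and at most 2 to every other degree. So no degree grows by more than $2k^2$ in total. Since $k+2k^2\le3\cdot2^{k+1}$, the stated bounds hold.

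The result is $k$-connected. Indeed, after the deletion of at most $k-1$ nodes, every remaining node is connected to a remaining node of $R$, and the remaining nodes of $R$ are connected to each other.

For a digraph, apply Theorem 1.1 once with the out-degree bounds, and once to the reverse digraph with the in-degree bounds. Use the same set $R$ both times, and make both solutions minimal. Each solution then adds at most $k$ to the degrees that are bounded in the other. Take their union, and add path systems for all ordered pairs of $R$. The estimates are the same as above. □

Two questions remain open here. One is to close the gap of $O(k)$ between Theorem 1.2 and the lower bound below. The other is whether, in undirected graphs, a purely additive violation can be combined with a cost ratio that depends only on $k$.

## 2 Hardness of approximating the degrees

The threads in Claim 1.6 can be as long as a traversal of a binary tree. In this section we build such threads in an undirected graph. We use them to make exponentially many edges at one node depend on a single binary choice.

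**Theorem 2.1.** *Let $k\ge4$ be fixed. Given a $k$-connected graph $G$ and an integer $\Delta$, it is NP-hard to distinguish between the following cases:*

*(a) $G$ has a $k$-connected spanning subgraph of maximum degree at most $\Delta$;*

*(b) every $k$-connected spanning subgraph of $G$ has maximum degree at least $\Delta+2^{k-4}$.*

*Proof.* We start from an orientation problem. We are given a graph $J$ with edge weights in $\{1,2\}$ and integer node capacities $q$. We ask for an orientation in which the total weight entering each node $v$ is at most $q(v)$.

This problem is NP-complete [1, 3]. Indeed, SAT remains NP-complete when each literal occurs at most twice [16]. Take a node of capacity 2 for each literal and a node of capacity $|C|-1$ for each clause $C$. Join complementary literals by an edge of weight 2, and join each clause to its literals by edges of weight 1. A feasible orientation exists exactly when the formula is satisfiable, with the heavy edges pointing to the false literals.

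Put $d=k-3$, $M=2^{k-4}$ and $N=k^2M$. Let $J'$ consist of $N$ disjoint copies of $J$. The *hubs* of $G$ are the nodes of $J'$ and $d+1$ further nodes $u_1,\dots,u_{d+1}$.

**Rooms.** For each edge $vv'$ of $J'$, with its ends named in a fixed order, take a complete binary tree of height $d$. Its nodes are called *rooms*. Its $2M$ leaves have level 0 and are called *heads*, and its root has level $d$. Give each head two further children, a left and a right *pendant room*. Assign a set of hubs to each room as follows:

$$O(X)=\begin{cases}\{v,v',u_1,\dots,u_j\}&\text{if $X$ has level $j$},\\ \emptyset&\text{if $X$ is pendant.}\end{cases}$$

Thus $|O(X)|=k-1$ for the root, and $|O(X)|\le k-2$ for every other room.

Each room $X$ is represented in $G$ by a clique $K_X$ of $2k^2$ nodes. The edges described below are placed so that every clique node has at most one neighbour outside its clique.

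- If $X$ is not a root, join $K_X$ to the clique of its parent by $k-1-|O(X)|$ edges.
- For each hub in $O(X)$, add a *connector*: a new node adjacent to this hub and to $k-1$ nodes of $K_X$.

**Optional edges.** The clique of each pendant room is joined to hubs by two *optional edges*, a *control edge* and a *load edge*.

Consider a head $Z$. Let $i$ be the smallest level such that $Z$ is not the leftmost head below its ancestor of level $i$. Put $i=d+1$ if there is no such level. The *left control edge* of $Z$ joins its left pendant room to $u_i$. The *right control edge* is defined symmetrically, using the right pendant room and rightmost heads.

If $vv'$ has weight $\omega$, call $\omega M$ of the heads *active* and the others *idle*. The left load edge of an active head goes to $v$, and its right load edge goes to $v'$. Both load edges of an idle head go to $v$.

**Budgets and the core.** Let $m$ be the number of edges of $J'$. In each tree, the numbers of left and of right control edges at $u_i$ are equal. Denote this number by $n_i$. The *budget* of $u_i$ is $mn_i$. The budget of a node $v$ of $J'$ is $q(v)M$ plus the number of idle heads whose load edges go to $v$.

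Finally add a *core*, which is the $k$-th power of a long path. It is $k$-connected and has maximum degree $2k$. Attach each hub to the core by at least $k$ further connectors. Each of these is adjacent to the hub and to $k-1$ core nodes, and no core node is used twice. Choose $\Delta\ge2k^2$ and the numbers of these connectors so that, at every hub,

$$\text{number of adjacent connectors}+\text{budget}=\Delta .$$

This completes the construction. Its size is polynomial in $2^k$ and the size of $J$. Every node other than a hub has degree at most $\Delta$ in $G$.

We say that an optional edge *serves* a room $X$ if it joins the clique of $X$, or of a descendant of $X$, to a hub outside $O(X)$. The construction gives the following facts.

- A pendant room is served by its control edge and its load edge.
- Every other room is served by exactly two edges: the left control edge of its leftmost head and the right control edge of its rightmost head.
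- A control edge at $u_i$ serves exactly $i$ non-pendant rooms.

**Claim 2.2.** *Every $k$-connected spanning subgraph of $G$ contains all edges at the connectors and serves every room. Conversely, a spanning subgraph that contains all non-optional edges and serves every room is $k$-connected.*

*Proof.* Connectors have degree $k$, so all their edges are needed. Let $U$ consist of the cliques and connectors of a room $X$ and its descendants. If $X$ is not served, the only neighbours of $U$ are the hubs in $O(X)$ and at most $k-1-|O(X)|$ nodes of the parent clique. So at most $k-1$ nodes separate $U$ from the core.

For the converse, delete at most $k-1$ nodes. What remains of the core lies in one component $Q$. Every remaining hub is in $Q$, since it had $k$ paths to the core that share only the hub.

We show from the roots downwards that the remaining nodes of each clique $K_X$ are in $Q$. There are $k$ node-disjoint paths that start in $K_X$ and end at a hub or in the parent clique:

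- the $k-1-|O(X)|$ edges to the parent clique;
- the $|O(X)|$ paths through the connectors of $X$;
- one path that descends through cliques to an edge serving $X$ and ends with that edge.

The last path exists because every non-root clique has an edge to its parent clique. One of these $k$ paths survives the deletion, and it joins the remainder of $K_X$ to $Q$.

Finally, each remaining connector has a remaining neighbour, which is in $Q$. □

In particular, $G$ itself is $k$-connected.

Suppose that $J$ has a feasible orientation, and use it in every copy. Take all non-optional edges of $G$. If $vv'$ points to $v'$, add the left control edges and the right load edges of its tree. Otherwise add the right control edges and the left load edges. Every room is then served and every hub stays within its budget. So (a) holds.

Note that the left control edges of a tree serve each of its non-pendant rooms exactly once. Hence $G$ has exactly $m\sum_i i\,n_i$ non-pendant rooms.

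Now suppose that (b) fails, and take a $k$-connected spanning subgraph of maximum degree at most $\Delta+M-1$. By Claim 2.2, the number of its optional edges at each hub exceeds the budget by at most $M-1$. Count the pairs consisting of a non-pendant room and an edge of the subgraph that serves it. Their number is at most

$$\sum_{i=1}^{d+1} i\,(mn_i+M-1)<m\sum_{i=1}^{d+1} i\,n_i+N .$$

Every room is served, so fewer than $N$ non-pendant rooms are served twice. Thus in some copy of $J$, every non-pendant room is served exactly once.

Consider a tree of this copy. Each head uses exactly one of its two control edges. We claim that all heads below a room use the same side. By induction on the level, this holds below each of the two children of the room. If the left child uses left edges and the right child uses right edges, the room is served twice. In the opposite mixed case it is not served. So the two children agree.

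If the tree of $vv'$ uses only left control edges, its right pendant rooms force all right load edges into the subgraph. In this case orient $vv'$ towards $v'$. Otherwise all left load edges are in the subgraph, and we orient $vv'$ towards $v$.

Let $\lambda(v)$ be the weight entering a node $v$ in this orientation. The subgraph has at least $\lambda(v)M$ load edges at $v$ from active heads. It also has at least one from each idle head counted in the budget of $v$. Therefore

$$\lambda(v)M\le q(v)M+M-1,$$

which gives $\lambda(v)\le q(v)$. So $J$ has a feasible orientation. □

**Corollary 2.3.** *Assume that $P\ne NP$.*

*(i) For fixed $k\ge4$, no polynomial-time algorithm guarantees additive degree violation less than $2^{k-4}$ for $k$-connected spanning subgraphs of graphs or of digraphs. The same holds for rooted $k$-connected subgraphs with out-degree bounds.*

*(ii) There is a constant $\eta>0$ such that, if $k$ is part of the input, no polynomial-time algorithm guarantees additive violation less than $n^{\eta}$ on $n$-node graphs, even for $k\le\log_2 n$.*

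*Proof.* For graphs, (i) is Theorem 2.1. For digraphs, replace each edge of $G$ by two opposite edges, and take a core node as the root. In case (a) there is a $k$-connected subgraph with all in-degrees and out-degrees at most $\Delta$. Conversely, a rooted $k$-connected subgraph contains every edge entering a connector, and it serves every room by an edge directed out of a hub. So the counting argument above applies to the out-degrees.

For (ii), let $s$ be the size of the orientation instance and take $k=4+\lceil\log_2 s\rceil$. Then $M\ge s$, while the number $n$ of nodes of $G$ satisfies $2^k\le n\le s^{O(1)}$. □

In particular, unless P = NP, the additive term in Theorem 1.1 for $\varepsilon=0$ and $\gamma\ge3$ cannot be made smaller than $2^{\gamma-3}$.
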